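# An exact variance test for strong convergence of weighted forward-backward iterations with affine operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved weak convergence of a Mann-type process which averages several forward-backward steps with variable weights and then applies a strict pseudocontraction. We ask how much the weights may vary if the convergence is to be strong for affine operators. Let $V_N$ be the cumulative variance of the effective weights up to step $N$. For consistent affine problems, under Zhang's restrictions on the parameters, we prove strong convergence whenever $\sum_N \frac{\log N}{N(1+V_N)}=\infty$. As a condition on the growth of $V_N$, this test is exact, already for two linear resolvents and monotone weights. For two linear resolvents, weights within $O(\sqrt{\log n/n})$ of a constant in $(0,1)$ always give strong convergence, whereas weights eventually equal to $\frac12+(\log n)^q/\sqrt n$ can fail to do so for every $q>\frac12$.

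**AMS Subject Classification:** 47H05; 47H09; 47J25.

**Keywords:** forward-backward splitting, variable weights, strong convergence, monotone linear relation, matrix entropy

## 1 Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, $F(S)$ is the fixed point set of a mapping $S$, and $P_D$ is the metric projection onto a closed convex set $D$.

A mapping $A:H\to H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
A mapping $S:H\to H$ is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2,\quad\forall x,y\in H.$$
Equivalently, $I-S$ is $\frac{1-\kappa}2$-inverse strongly monotone. For standard facts on maximal monotone operators and their resolvents, see [1].

Let $S$ be a $\kappa$-strict pseudocontraction. For $1\le m\le K$, let $A_m$ be $\mu_m$-inverse strongly monotone and let $M_m:H\to2^H$ be maximal monotone. We call these operators the *data*, and we always suppose that
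$$\mathcal F:=F(S)\cap\bigcap_{m=1}^K(A_m+M_m)^{-1}(0)\ne\emptyset.$$
Zhang [2] studied the process
$$\begin{cases}u_{n,m}=(I+r_{n,m}M_m)^{-1}(x_n-r_{n,m}A_mx_n),\\ y_n=\sum_{m=1}^K\gamma_{n,m}u_{n,m},\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_ny_n+(1-\beta_n)Sy_n\big),\quad n\ge0,\end{cases}\tag{1.1}$$
where, for some $a>0$,

(a) $a\le r_{n,m}\le2\mu_m-a$;

(b) $\gamma_{n,m}\ge a$ and $\sum_m\gamma_{n,m}=1$;

(c) $a\le\alpha_n\le1-a$ and $\kappa\le\beta_n\le1-a$.

For mappings defined on the whole space, his result reads as follows.

**Theorem 1.1.** [2] *Under (a)–(c), the sequence (1.1) converges weakly to a point of $\mathcal F$.*

A basic instance is the average of two resolvents $J_m=(I+M_m)^{-1}$:
$$x_{n+1}=\alpha x_n+(1-\alpha)\big(\gamma_nJ_1x_n+(1-\gamma_n)J_2x_n\big).\tag{1.2}$$
It corresponds to $K=2$, $S=I$, $A_m=0$, $r_{n,m}=1$ and $\beta_n=\frac12$.

We call the data *linear* or *affine* if their graphs are linear or affine subspaces of $H\times H$, and *odd* if their graphs are symmetric about the origin. For general data, strong convergence fails even with constant parameters [3–5]. On the other hand, the iterates of one linear or odd averaged mapping converge strongly [6, 7]. In the linear case, Bauschke and Gao [8] allowed variable relaxation, and Bartz, Bauschke and Gao then obtained the following.

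**Theorem 1.2.** [9] *Let $T$ be linear and nonexpansive, and let $\alpha_n\in[0,1]$ satisfy $\sum\alpha_n(1-\alpha_n)=\infty$. Then $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ converges strongly to $P_{F(T)}x_0$.*

The proof uses the fact that the steps commute, which is lost when $\gamma_n$ varies in (1.2). For noncommuting steps, strong convergence is known under regularity assumptions [10], and for quasi-periodic products of orthogonal projections [11]. Unrestricted products of orthogonal projections can diverge in norm [12], but in such examples some operator is omitted for arbitrarily long periods, which (b) forbids.

This leaves a natural question. *For affine data, how much may the weights in Theorem 1.1 vary before strong convergence is lost?* Viewing (1.2) as a summable perturbation of a stationary iteration handles the case $\sum(\gamma_n-\gamma)^2<\infty$. The true boundary lies further out.

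Define the *step length* and the vector of *effective weights* by
$$h_n=(1-\alpha_n)\Big(1-\beta_n+\sum_m\gamma_{n,m}r_{n,m}\Big),\qquad\theta_n=\frac{1-\alpha_n}{h_n}\big(1-\beta_n,\ \gamma_{n,1}r_{n,1},\dots,\gamma_{n,K}r_{n,K}\big).$$
Thus $\theta_n$ is a probability vector, independent of $\alpha_n$. For (1.2), it equals $\frac23(\frac12,\gamma_n,1-\gamma_n)$. Its *cumulative variance* is
$$V_N=\min_{\bar\theta\in\mathbb R^{K+1}}\sum_{n=0}^N|\theta_n-\bar\theta|^2.$$

We prove that, for affine data and under (a)–(c), the process converges strongly if
$$\sum_{N=2}^\infty\frac{\log N}{N(1+V_N)}=\infty.\tag{1.3}$$
In particular, $V_N=O(\log^2N)$ is enough. The weights need not be monotone or convergent, and the operators $M_m$ may be unbounded or multivalued. Conversely, every nondecreasing bound on $V_N$ for which the series converges admits a linear counterexample. For smooth monotone weights in (1.2), we also obtain a necessary and sufficient condition on the individual sequence, valid for linear and for odd data.

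The proof of sufficiency follows an entropy of the Gram matrix of a moving window of iterates. Its key estimate, Lemma 1.5, is in the spirit of the dimension-free bounds on entropy rates in quantum information theory [13, 14], although we use no result from there. Like the nonlinear examples in [3, 4], our counterexample follows a slowly moving, weakly null path. The additional task is to realize such a path with two fixed linear operators.

We need three lemmas. Below, $C$ denotes a positive constant which may change from line to line.

**Lemma 1.3.** (See [15].) *Let $L\subset H\times H$ be a maximal monotone linear subspace. Then*
$$|\langle p,v\rangle+\langle u,q\rangle|\le2\sqrt{\langle p,q\rangle\langle u,v\rangle},\quad\forall(p,q),(u,v)\in L.$$
*If $z$ is orthogonal to the range of $L$, then $(z,0)\in L$.*

**Proof.** The inequality is the Cauchy–Schwarz inequality for the nonnegative quadratic form $\langle u,v\rangle$ on $L$. For the second claim, $\langle u-z,v\rangle\ge0$ for all $(u,v)\in L$, and $L$ is maximal. □

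Let $L_0$, $L_m$ and $L_{K+m}$ be the graphs of $I-S$, $A_m$ and $M_m$, respectively. All are maximal monotone. Put $t_n=\sum_{j<n}h_j$, and note that $0<\inf h_n\le\sup h_n<\infty$. Let $x(t)$ be the piecewise linear curve with $x(t_n)=x_n$. On $[t_n,t_{n+1})$, put
$$\theta(t)=(\theta^0(t),\dots,\theta^K(t))=\theta_n,\qquad\theta^{K+m}(t)=\theta^m(t)\quad(1\le m\le K).$$

**Lemma 1.4.** *Assume (a)–(c), and let $(0,0)\in L_i$ for $0\le i\le2K$. Then $\|x(t)\|\le\|x_0\|$, and $\rho=\lim_{t\to\infty}\|x(t)\|$ exists. There are functions $u^i,v^i,d$, constant on each $[t_n,t_{n+1})$, such that $(u^i(t),v^i(t))\in L_i$ and*
$$x'=-\sum_{i=0}^{2K}\theta^iv^i,\qquad\|x'\|^2+\sum_{i=0}^{2K}\big(\|u^i-x\|^2+\|v^i\|^2+\langle u^i,v^i\rangle\big)\le d,\tag{1.4}$$
$$\int_0^\infty d(t)\,dt<\infty,\qquad\sup_{t\ge0}\sum_{k=0}^\infty d(t+k)<\infty.\tag{1.5}$$

**Proof.** Choose $\zeta\in(0,1)$ with $r_{n,m}\le2\mu_m\zeta^2$ for all $n,m$. Put
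$$w_{n,m}=(x_n-u_{n,m})/r_{n,m}-A_mx_n\in M_mu_{n,m}.$$
Dropping indices, inverse strong monotonicity gives
$$2r\langle Ax,x-u\rangle\le\zeta\|x-u\|^2+\zeta^{-1}r^2\|Ax\|^2\le\zeta\big(\|x-u\|^2+2r\langle Ax,x\rangle\big).$$
Therefore
$$\begin{aligned}\|x\|^2-\|u\|^2&=\|x-u\|^2+2r\langle w,u\rangle+2r\langle Ax,x\rangle-2r\langle Ax,x-u\rangle\\&\ge(1-\zeta)\big(\|x-u\|^2+2r\langle Ax,x\rangle\big)+2r\langle w,u\rangle.\end{aligned}\tag{1.6}$$
Put $v_n=y_n-Sy_n$ and $z_n=y_n-(1-\beta_n)v_n$. Since $\beta_n\ge\kappa$,
$$\|y_n\|^2-\|z_n\|^2=2(1-\beta_n)\langle y_n,v_n\rangle-(1-\beta_n)^2\|v_n\|^2\ge0.\tag{1.7}$$
Expanding $\|x_{n+1}\|^2$ and using convexity for $\|y_n\|^2$, we get
$$\frac{\|x_n\|^2-\|x_{n+1}\|^2}{1-\alpha_n}\ge\sum_m\gamma_{n,m}\big(\|x_n\|^2-\|u_{n,m}\|^2\big)+\big(\|y_n\|^2-\|z_n\|^2\big)+\alpha_n\|x_n-z_n\|^2.$$
All terms on the right are nonnegative. Hence they are summable, and $\|x_n\|$ is nonincreasing.

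By (1.6), the sequences $\|x_n-u_{n,m}\|^2$, $\langle A_mx_n,x_n\rangle$ and $\langle w_{n,m},u_{n,m}\rangle$ are summable. So are $\|A_mx_n\|^2$, $\|w_{n,m}\|^2$, $\|x_n-y_n\|^2$ and $\|v_n\|^2$, and then, by (1.7), $\langle y_n,v_n\rangle$.

On $[t_n,t_{n+1})$, take for $(u^i,v^i)$ the pairs $(y_n,v_n)$, $(x_n,A_mx_n)$ and $(u_{n,m},w_{n,m})$. The equation in (1.4) is then a restatement of (1.1). The inequality holds with $d$ equal on $[t_n,t_{n+1})$ to the $n$th term of a summable sequence. The bounds on $h_n$ give (1.5), and $x_{n+1}-x_n\to0$ gives the existence of $\rho$. □

In the next lemma, $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The essential point is that the last term carries no factor $\log(1+N)$.

**Lemma 1.5.** *Let $X,U,Y:\mathbb R^N\to H$ be linear, with $\|X\|^2\le N$ and $\langle U\xi,Y\xi\rangle\ge0$ for all $\xi$. Let $\Theta$ be a symmetric matrix with $\|\Theta\|\le1$, and let $c\in\mathbb R$. Then*
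$$\begin{aligned}\big|\operatorname{tr}\big(\log(I+X^*X)\,X^*Y\Theta\big)\big|\le{}&2\log(1+N)\big(\operatorname{tr}(U^*Y)+\|X-U\|_2\|Y\|_2\big)\\&+\|Y\|_2\,\|X(\Theta-cI)\|_2.\end{aligned}$$

**Proof.** Put $Q=X^*Y$ and $\delta=\operatorname{tr}(U^*Y)+\|X-U\|_2\|Y\|_2$. The symmetric part of $U^*Y$ is positive semidefinite. Hence
$$|\operatorname{tr}(QB)|\le\delta\|B\|\quad\text{for every symmetric }B.\tag{1.8}$$
Work in an orthonormal eigenbasis $\{\xi_j\}$ of $X^*X$, with eigenvalues $\lambda_j$, and put $f_j=\log(1+\lambda_j)$. The trace to be estimated is
$$\sum_{j,k}f_jQ_{jk}\Theta_{kj}=\sum_{j,k}\max(f_j,f_k)Q_{jk}\Theta_{kj}-\sum_{j,k}(f_k-f_j)_+Q_{jk}\Theta_{kj}.$$
Let $\Pi_s$ project onto the span of those $\xi_j$ with $f_j\le s$. The first sum on the right equals
$$\int_0^{\log(1+N)}\operatorname{tr}\big(Q(\Theta-\Pi_s\Theta\Pi_s)\big)\,ds.$$
By (1.8), its absolute value is at most $2\delta\log(1+N)$.

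The second sum has no diagonal terms, so we may replace $\Theta$ there by $E=\Theta-cI$. Terms with $\lambda_j=0$ vanish, because $Q_{jk}=\langle X\xi_j,Y\xi_k\rangle$. If $0<\lambda_j<\lambda_k$, then
$$f_k-f_j\le\log(\lambda_k/\lambda_j)\le\sqrt{\lambda_k/\lambda_j}.$$
The vectors $X\xi_j/\sqrt{\lambda_j}$ with $\lambda_j>0$ are orthonormal. The Cauchy–Schwarz and Bessel inequalities thus bound the absolute value of the second sum by
$$\Big(\sum_{j:\lambda_j>0}\sum_k\frac{Q_{jk}^2}{\lambda_j}\Big)^{1/2}\Big(\sum_{j,k}\lambda_kE_{kj}^2\Big)^{1/2}\le\|Y\|_2\|XE\|_2.\qquad\square$$

## 2 Main results

**Theorem 2.1.** *Let the data be affine, with $\mathcal F\neq\emptyset$. Assume (a)–(c) and (1.3). Then the sequence (1.1) converges strongly to $P_{\mathcal F}x_0$.*

**Proof.** Let $p=P_{\mathcal F}x_0$. Replace $x_n$ by $x_n-p$ and the data by
$$S(\cdot+p)-p,\qquad A_m(\cdot+p)-A_mp,\qquad M_m(\cdot+p)+A_mp.$$
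This preserves (1.1). We may thus assume that the data are linear and that $x_0\perp\mathcal F$. In the notation of Lemma 1.4, we must show that $\rho=0$.

Suppose that $\rho>0$. Normalize so that $\|x_0\|=1$, and put $\eta=\rho^2/80$. The constants below do not depend on $N$, $s$ or $t$.

*Step 1. Correlations with an early point.* By Lemma 1.3, a vector orthogonal to the ranges of all the $L_i$ lies in $\mathcal F$. Hence $x_0$ belongs to the closure of the sum of these ranges. Choose $(p^i,q^i)\in L_i$ such that $b=x_0-\sum_iq^i$ satisfies $\|b\|\le\eta$. The pairs
$$(p^i(s),q^i(s))=(p^i,q^i)-\int_0^s\theta^i(t)\,(u^i(t),v^i(t))\,dt$$
belong to $L_i$, have norm at most $C(1+s)$, and satisfy $\sum_iq^i(s)=x(s)-b$.

For any $(p,q)\in L_i$, Lemma 1.3 and (1.4) give
$$|\langle q,x(t)\rangle|\le\|q\|\,\|x(t)-u^i(t)\|+\|p\|\,\|v^i(t)\|+2\sqrt{\langle p,q\rangle d(t)}\le2(\|p\|+\|q\|)\sqrt{d(t)}.$$
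It follows that
$$|\langle x(s)-b,x(t)\rangle|\le C(1+s)\sqrt{d(t)},\quad\forall s,t\ge0.\tag{2.1}$$

*Step 2. The entropy of a window.* Let $N$ be a large integer. Put
$$\chi(t)=\min\{1,(t-N^\eta)_+\},\qquad\Delta_N=\int_{N^\eta}^{2N^2}d(t)\,dt.$$
Then $\Delta_N\to0$. Extend all functions by zero to $t<0$. Let $X(t)$, $U^i(t)$, $Y^i(t)$ and $Z(t)$ be the operators from $\mathbb R^N$ to $H$ whose $k$th columns, $0\le k<N$, are
$$(\chi x)(t+k),\quad(\chi u^i)(t+k),\quad(\chi v^i)(t+k),\quad(\chi'x)(t+k),$$
respectively. Let $\Theta^i(t)=\operatorname{diag}(\theta^i(t+k))$. Then $\|X\|^2\le N$, and $X'=Z-\sum_iY^i\Theta^i$ almost everywhere. Since $L_i$ is linear and monotone, $\langle U^i\xi,Y^i\xi\rangle\ge0$ for all $\xi$.

Define
$$f(\lambda)=\log(1+\lambda),\qquad\mathcal E(\lambda)=\int_0^\lambda f,\qquad\Phi(t)=\operatorname{tr}\mathcal E\big(X(t)^*X(t)\big).$$
The function $\Phi$ is locally Lipschitz and vanishes for $t\le N^\eta-N+1$. Almost everywhere,
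$$\Phi'=2\operatorname{tr}\big(f(X^*X)X^*Z\big)-2\sum_i\operatorname{tr}\big(f(X^*X)X^*Y^i\Theta^i\big).\tag{2.2}$$

Among the numbers $N^\eta+jN$, $1\le j\le N$, there is one, say $T$, with $\int_T^{T+N}d\le\Delta_N/N$. Note that $T+N\le2N^2$. By (1.4),
$$\|x(T+k)-x(T)\|^2\le\Delta_N,\quad0\le k<N.$$
The largest eigenvalue of $X(T)^*X(T)$ is therefore at least
$$N^{-1}\Big\|\sum_{k<N}x(T+k)\Big\|^2=(\rho^2+o(1))N.$$
Since $\mathcal E$ is nonnegative and increasing, and $\mathcal E(\lambda)\sim\lambda\log\lambda$, we obtain
$$\Phi(T)\ge(\rho^2-o(1))N\log N.\tag{2.3}$$
We now bound the integral of (2.2) over $(-\infty,T]$ from above.

*Step 3. The cutoff term.* The operator $Z(t)$ vanishes outside a set of measure $N$. When it does not vanish, it has a single nonzero column $x(s)$, where $s=t+k\in(N^\eta,N^\eta+1)$. Put $z=x(s)-b$, so that $\|z\|\le2$. Then
$$\begin{aligned}\operatorname{tr}\big(f(X^*X)X^*Z\big)&=\chi(s)\langle x(s),f(XX^*)x(s)\rangle\\&\le2\eta^2\log(1+N)+2\langle z,f(XX^*)z\rangle.\end{aligned}$$
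By (2.1) and (1.5), $\|X^*z\|^2\le CN^{2\eta}$. As $f$ is concave and $f(0)=0$, Jensen's inequality for the spectral measure of $XX^*$ at $z/2$ gives
$$\langle z,f(XX^*)z\rangle\le4f\big(\|X^*z\|^2/4\big)\le8\eta\log N+C.$$
For large $N$, the trace is thus at most $20\eta\log N$. Consequently,
$$\int_{-\infty}^T2\operatorname{tr}\big(f(X^*X)X^*Z\big)\,dt\le40\eta N\log N=\tfrac12\rho^2N\log N.\tag{2.4}$$

*Step 4. The remaining terms.* Let $\bar\theta$ attain the minimum defining $V_{N^3}$, and put $\bar\theta^{K+m}=\bar\theta^m$. Write
$$D(t)=\sum_{k<N}(\chi^2d)(t+k),\qquad W(t)=\sum_{k<N}\big(\chi^2|\theta-\bar\theta|^2\big)(t+k).$$
Lemma 1.5 with $c=\bar\theta^i$, together with (1.4), yields
$$\big|\operatorname{tr}\big(f(X^*X)X^*Y^i\Theta^i\big)\big|\le2\log(1+N)D+\sqrt{DW}.$$
Since $t_{N^3}\ge2N^2$ for large $N$, we have
$$\int_{-\infty}^TD\le N\Delta_N,\qquad\int_{-\infty}^TW\le CNV_{N^3}.$$
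Integrate (2.2), use (2.3), (2.4) and the Cauchy–Schwarz inequality, and divide by $N$. The result is
$$\big(\tfrac12\rho^2-o(1)\big)\log N\le C\Delta_N\log N+C\sqrt{\Delta_NV_{N^3}}.$$
As $\Delta_N\to0$, we conclude that
$$\frac{\log^2N}{1+V_{N^3}}\le C\Delta_N\quad\text{for all large }N.\tag{2.5}$$

*Step 5. Summation.* Fix $t$, and consider the integers $N\ge2$ with $N^\eta\le t\le2N^2$. If $N_0$ is the least of them, they all lie in $[N_0,N_0^{3/\eta}]$. The sum of $1/(N\log N)$ over these integers is therefore bounded independently of $t$. Hence
$$\sum_{N\ge2}\frac{\Delta_N}{N\log N}\le C\int_0^\infty d<\infty.$$
By (2.5), $\sum_N\frac{\log N}{N(1+V_{N^3})}$ converges. Since $V_n$ is nondecreasing,
$$\sum_{N^3\le n<(N+1)^3}\frac{\log n}{n(1+V_n)}\le C\,\frac{\log N}{N(1+V_{N^3})}.$$
Summing over $N$ contradicts (1.3). Thus $\rho=0$. □

To show that (1.3) is exact, we use the following class of weights. A *regular drift* is a function
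$$\varepsilon(t)=e^{-g(\log t)},\quad t>0,$$
where $g\in C^4(\mathbb R)$, $0<\inf g'\le\sup g'<1$, and $g'',g''',g^{(4)}$ are bounded. If $g$ has these properties near $+\infty$, it can be modified elsewhere so as to have them on $\mathbb R$. For example, $t^{-p}(\log t)^q$ agrees with a regular drift for large $t$ whenever $0<p<1$ and $q\in\mathbb R$.

**Theorem 2.2.** *Let $\varepsilon$ be a regular drift such that*
$$\sum_{n=1}^\infty\frac1{n^2\varepsilon(n)^2}<\infty.\tag{2.6}$$
*Let $\alpha,\gamma,\gamma_n\in(0,1)$, with $\gamma_n=\gamma+\varepsilon(n)$ for all large $n$. Then there are a separable Hilbert space $H$, orthogonal operators $R_1,R_2$ on $H$, and $x_0\in H$ for which the sequence (1.2), with $J_m=\frac12(I+R_m)$, has no strongly convergent subsequence.*

These $J_m$ are linear and firmly nonexpansive, so they are resolvents of maximal monotone operators with linear graphs.

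**Proof.** *Step 1. A curve on the unit sphere.* Let $\psi(\xi)=c\,\xi^2e^{-2\xi}$ for $\xi>0$ and $\psi(\xi)=0$ otherwise, with $c>0$ chosen so that $\psi$ has norm one in $L^2(\mathbb R)$. Put
$$z(t)=\psi(\cdot-\log t),\quad t>0.$$
Then $z(t)\rightharpoonup0$ as $t\to\infty$. Since $\psi$ has two weak derivatives in $L^2$, the curve is $C^2$, with $\|z'(t)\|\le C/t$ and $\|z''(t)\|\le C/t^2$.

Write $\tau=\log t$ and $\sigma=\log s$. Direct integration gives
$$\langle z(t),z(s)\rangle=\phi(\tau-\sigma),\qquad\phi(r)=\big(1+2|r|+\tfrac43r^2\big)e^{-2|r|}.$$
The function $\phi$ is even. It is $C^4$, because its expansion at zero has no term in $|r|$ or $|r|^3$.

If $f\in C^3(\mathbb R)$ and its first three derivatives decay exponentially, then three integrations by parts give
$$\big\langle(2-\partial)^3f,\ z(s)\big\rangle=2c\,f(\sigma).\tag{2.7}$$

*Step 2. Splitting the velocity.* Call a function $v:(0,\infty)\to L^2(\mathbb R)$ *skew* if
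$$\langle v(t),z(s)\rangle+\langle z(t),v(s)\rangle=0,\quad\forall s,t>0.$$
We shall write $z'=v_0+\varepsilon w$ with $v_0$ and $w$ skew. Define
$$Q(\tau,\sigma)=\frac{\int_0^1e^{-\xi}\,d\lambda}{\int_0^1g'(\xi)e^{-g(\xi)}\,d\lambda},\qquad\xi=\tau+\lambda(\sigma-\tau).$$
This function is symmetric, and
$$(\varepsilon(t)-\varepsilon(s))\,Q(\tau,\sigma)=\frac1t-\frac1s.\tag{2.8}$$
Each of the two positive integrands has its first three derivatives bounded by a constant multiple of itself. Using also $\inf g'>0$ and $|g'-1|\le1$, we obtain
$$|\partial_\sigma^jQ|\le CQ\le Ce^{g(\tau)-\tau}e^{|\sigma-\tau|}=\frac{Ce^{|\sigma-\tau|}}{t\varepsilon(t)},\quad0\le j\le3.$$
The kernel $\Psi(\tau,\sigma)=\phi'(\tau-\sigma)Q(\tau,\sigma)$ is antisymmetric, and
$$|\partial_\sigma^j\Psi|\le\frac C{t\varepsilon(t)}(1+|\sigma-\tau|)^2e^{-|\sigma-\tau|},\quad0\le j\le3.$$
Put $w(t)=(2c)^{-1}(2-\partial)^3\Psi(\tau,\cdot)$. By (2.7),
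$$\langle w(t),z(s)\rangle=\Psi(\tau,\sigma),\qquad\|w(t)\|\le\frac C{t\varepsilon(t)}.$$
In particular, $w$ is skew. By (2.8),
$$\begin{aligned}\langle z'(t),z(s)\rangle+\langle z(t),z'(s)\rangle&=\phi'(\tau-\sigma)\Big(\frac1t-\frac1s\Big)\\&=\varepsilon(t)\langle w(t),z(s)\rangle+\varepsilon(s)\langle z(t),w(s)\rangle.\end{aligned}$$
Thus $v_0=z'-\varepsilon w$ is skew as well. So are
$$v_1=-\frac{v_0+(1-\gamma)w}{1-\alpha},\qquad v_2=-\frac{v_0-\gamma w}{1-\alpha}.$$
For large $n$, they satisfy
$$z'(n)=-(1-\alpha)\big(\gamma_nv_1(n)+(1-\gamma_n)v_2(n)\big),\qquad\|v_m(n)\|\le\frac C{n\varepsilon(n)}.\tag{2.9}$$

*Step 3. The operators.* Since $v_m$ is skew, the families $z(t)+v_m(t)$ and $z(t)-v_m(t)$ have the same inner products. The correspondence between them extends to a linear isometry between their closed spans. In $H=L^2(\mathbb R)\oplus\ell^2$, both spans have separable infinite-dimensional orthogonal complements. The isometry therefore extends to an orthogonal operator $R_m$ on $H$. For $J_m=\frac12(I+R_m)$, we have
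$$J_m\big(z(t)+v_m(t)\big)=z(t),\quad m=1,2.$$

*Step 4. An orbit near the curve.* Let $x\in H$, and write $z=z(n)$, $v=v_m(n)$ and $y=x-J_mx$. Firm nonexpansiveness gives $\langle x-z-y,y-v\rangle\ge0$. Hence
$$\|J_mx-(z-v)\|^2\le\|x-z\|^2-2\langle y,y-v\rangle+\|y-v\|^2\le\|x-z\|^2+\|v\|^2.$$
Put $\delta_n=\|x_n-z(n)\|$. By (2.9) and convexity, for large $n$,
$$\|x_{n+1}-z(n)-z'(n)\|^2\le\delta_n^2+C(n\varepsilon(n))^{-2}.$$
Taylor's formula then gives
$$\delta_{n+1}\le\big(\delta_n^2+C(n\varepsilon(n))^{-2}\big)^{1/2}+Cn^{-2},$$
with $C$ independent of the orbit. If $n_0$ is large and $x_{n_0}=z(n_0)$, induction and (2.6) yield
$$\delta_n\le\Big(C\sum_{j=n_0}^{n-1}(j\varepsilon(j))^{-2}\Big)^{1/2}+C\sum_{j=n_0}^{n-1}j^{-2}\le\frac12,\quad n\ge n_0.$$

Each step of (1.2) has the form $\frac{1+\alpha}2I+\frac{1-\alpha}2B$ with $\|B\|\le1$, and so is invertible. We can therefore choose $x_0$ with $x_{n_0}=z(n_0)$. Then $\langle x_n,z(n)\rangle\ge\frac12$ for $n\ge n_0$. Since $z(n)\rightharpoonup0$, no subsequence of $\{x_n\}$ converges strongly. □

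Theorems 2.1 and 2.2 match exactly.

**Theorem 2.3.** *Let $\omega:\mathbb N\to[1,\infty)$ be nondecreasing. The following are equivalent:*

(i) $\displaystyle\sum_{N\ge2}\frac{\log N}{N\omega(N)}=\infty$;

(ii) *in every Hilbert space, every process (1.1) with affine data, $\mathcal F\ne\emptyset$, restrictions (a)–(c), and $V_N=O(\omega(N))$ converges strongly.*

*If (i) fails, then (ii) fails already for (1.2) with linear resolvents and nonincreasing weights $\gamma_n\to\frac12$.*

**Proof.** Theorem 2.1 shows that (i) implies (ii). Suppose that (i) fails, and put $\Omega(s)=\omega(\lfloor e^s\rfloor)$. Then $\int_1^\infty s\,\Omega(s)^{-1}ds<\infty$. Define
$$p(\tau)=\int_1^\infty\Big(\frac s{s+\tau}\Big)^3\frac{ds}{\Omega(s)},\quad\tau\ge0.$$
This function is positive and decreasing, and $|p^{(j)}(\tau)|\le C_j\tau^{-j}p(\tau)$ for $\tau>0$. Moreover,
$$\int_0^\infty p=\frac12\int_1^\infty\frac{s\,ds}{\Omega(s)}<\infty,\qquad p(\tau)\ge\frac\tau{54\,\Omega(\tau)}\quad(\tau\ge2).$$
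The last bound comes from the range $\tau/2\le s\le\tau$.

The function $g(\tau)=\frac12(\tau+\log p(\tau))$ satisfies $g'\to\frac12$, and its higher derivatives tend to zero. Hence there is a regular drift with
$$\varepsilon(t)^2=\frac1{t\,p(\log t)}\quad\text{for large }t.$$
It satisfies (2.6), because $\sum_np(\log n)/n<\infty$. Take $\gamma_0=\frac34$ and $\gamma_n=\min\{\frac34,\frac12+\varepsilon(n)\}$ for $n\ge1$. Then
$$V_N\le C+\sum_{n=1}^N\varepsilon(n)^2\le C+\frac{1+\log N}{p(\log N)}=O(\omega(N)).$$
Theorem 2.2 now provides the counterexample. □

**Remark 2.1.** Theorem 2.3 characterizes the admissible bounds on $V_N$. It does not say that (1.3) is necessary for an individual sequence of weights. For nonconstant periodic weights in (1.2), $V_N$ grows linearly. Yet for linear data the product over a period is a linear averaged mapping, so strong convergence follows from Theorem 1.2.

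For regular drifts, we can decide each individual sequence. The missing half comes from the next theorem, which also covers odd nonlinear data. Its proof starts from the classical observation that inner products along orbits of odd mappings are almost stationary [6, 7].

**Theorem 2.4.** *Let the data be affine or odd, with $\mathcal F\ne\emptyset$, and assume (a)–(c). Suppose that $\{\theta_n\}$ has bounded variation, and put*
$$B_N=\sum_{n=1}^\infty\min(n,N)\,|\theta_n-\theta_{n-1}|.$$
*If $\sum_N(1+B_N)^{-2}=\infty$, then the sequence (1.1) converges strongly to a point of $\mathcal F$.*

**Proof.** After the translation used for Theorem 2.1, affine data are odd. For odd data, monotonicity gives $\langle u,v\rangle\ge0$ on $L_i$, so $(0,0)\in L_i$ by maximality. Thus Lemma 1.4 applies.

Comparing $(u,v)\in L_i$ with $\pm(p,q)\in L_i$, we find
$$|\langle u,q\rangle+\langle p,v\rangle|\le\langle u,v\rangle+\langle p,q\rangle.$$
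By (1.4), for $l>0$,
$$|\langle v^i(t),x(t+l)\rangle+\langle x(t),v^i(t+l)\rangle|\le2\big(d(t)+d(t+l)\big).$$
Consequently,
$$\frac d{dt}\langle x(t),x(t+l)\rangle\le C\big(d(t)+d(t+l)\big)+C|\theta(t+l)-\theta(t)|\sqrt{d(t+l)}.$$
For fixed $l$, we have $x(t+l)-x(t)\to0$. Integration over $[s,\infty)$ therefore gives
$$\rho^2-\langle x(s),x(s+l)\rangle\le C\int_s^\infty d+C\,\mathcal I(l),\tag{2.10}$$
where
$$\mathcal I(l)=\int_l^\infty|\theta(t)-\theta(t-l)|\sqrt{d(t)}\,dt.$$

The jump of $\theta$ at $t_n$ contributes to this integrand only when $0\le t-l<t_n\le t$. For fixed $t$, the set of such $l\in[N,2N]$ has measure at most $\min(t_n,N)$, and it is empty unless $t\in[t_n,t_n+2N]$. Let $d_*$ be the nonincreasing rearrangement of $\sqrt d$. Then
$$\frac1N\int_N^{2N}\mathcal I(l)\,dl\le CB_Na_N,\qquad a_N:=\frac1N\int_0^{2N}d_*.$$
Hardy's inequality states that $\int_0^\infty\big(t^{-1}\int_0^td_*\big)^2dt\le4\int_0^\infty d_*^2$. As $a_N$ is nonincreasing, it follows that $\sum a_N^2<\infty$. If $\liminf_{l\to\infty}\mathcal I(l)$ were positive, then $1/B_N\le Ca_N$ for large $N$, contrary to the hypothesis.

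Choose $l_j\to\infty$ with $\mathcal I(l_j)\to0$. Since $x(s+l_j)-x(l_j)\to0$ for fixed $s$, (2.10) gives
$$\limsup_{j\to\infty}\|x(s)-x(l_j)\|^2\le\|x(s)\|^2-\rho^2+C\int_s^\infty d.$$
The right side tends to zero as $s\to\infty$. By the triangle inequality, $x(s)$ is Cauchy and has a limit $\bar x$. By (1.4), $(u^i(t),v^i(t))\to(\bar x,0)$. The graphs $L_i$ are closed, so $\bar x\in\mathcal F$. □

**Corollary 2.5.** *Let $\varepsilon$ be a regular drift. Let $\alpha,\gamma,\gamma_n\in(0,1)$, with $\gamma_n=\gamma+\varepsilon(n)$ for all large $n$. The following are equivalent:*

(i) $\sum_n(n\varepsilon(n))^{-2}=\infty$;

(ii) *the sequence (1.2) converges strongly for all $H$, all odd resolvents $J_1,J_2$ and all $x_0$;*

(iii) *the same holds for all linear resolvents.*

**Proof.** Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2.2. Put $\nu=\sup g'<1$. Then $\varepsilon(n)\le(N/n)^\nu\varepsilon(N)$ for $n\le N$. Since $\varepsilon$ decreases to zero,
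$$1+B_N=1+\sum_{j=1}^N\sum_{n\ge j}|\theta_n-\theta_{n-1}|\le C+C\sum_{j=1}^N\varepsilon(j)\le CN\varepsilon(N).$$
Thus (i) implies (ii) by Theorem 2.4. □

**Remark 2.2.** If $\gamma_n=\frac12+(\log n)^q/\sqrt n$ for large $n$, these conditions hold exactly when $q\le\frac12$. In particular, monotone convergence of the weights, and hence the familiar condition $\sum|\gamma_{n+1}-\gamma_n|<\infty$, does not ensure strong convergence for linear data. We do not know whether Theorem 2.1, which allows irregular weights, extends to odd data.

## 3 Applications

We begin with common fixed points of nonexpansive mappings.

**Theorem 3.1.** *Let $T_1,\dots,T_K:H\to H$ be affine and nonexpansive, with $\mathcal F=\bigcap_mF(T_m)\ne\emptyset$. Let*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\sum_{m=1}^K\gamma_{n,m}T_mx_n,$$
*where $0<a\le\alpha_n\le1-a$ and (b) holds. If the cumulative variance of the vectors $(\gamma_{n,m})_m$ satisfies (1.3), then $x_n\to P_{\mathcal F}x_0$ strongly. This is so, in particular, if there are constants $\bar\gamma_m$ with*
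$$|\gamma_{n,m}-\bar\gamma_m|=O\Big(\sqrt{\frac{\log n\,\log\log n}n}\Big).\tag{3.1}$$
*In (3.1), $\log\log n$ cannot be replaced by $(\log\log n)^q$ for any $q>1$, even for two orthogonal operators.*

**Proof.** In (1.1), take $S=I$, $M_m=0$, $\beta_n=\frac12$ and $A_m=I-T_m$, which is $\frac12$-inverse strongly monotone. Use the step size $r=1-\frac a2$ and the relaxation parameters $1-(1-\alpha_n)/r$. This reproduces the given process, and (a)–(c) hold with a smaller constant. The effective weights are a fixed affine function of $(\gamma_{n,m})_m$, so Theorem 2.1 applies. Under (3.1), $V_N=O(\log^2N\log\log N)$, and (1.3) holds.

For the last claim, apply Theorem 2.2 with $\varepsilon(t)^2=t^{-1}\log t\,(\log\log t)^q$ for large $t$. Then take $T_m=R_m$ and $\alpha_n=\frac{1+\alpha}2$. □

**Remark 3.1.** For $K=1$ the variance is zero, and Theorem 3.1 gives the theorem of Bauschke and Gao [8].

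Next, we turn to the equilibrium process of [2, Theorem 3.7]. For a bifunction $F_m$ on $D\times D$, let $EP(F_m)$ be the set of $x\in D$ such that $F_m(x,y)\ge0$ for all $y\in D$.

**Theorem 3.2.** *Let $D$ be a closed affine subspace of $H$. For $m=1,2$, let $F_m(x,y)=\langle G_mx,y-x\rangle$, where $G_m:H\to H$ is continuous, affine and monotone. Let $S$ be an affine $\kappa$-strict pseudocontraction, and suppose that $\mathcal F=F(S)\cap EP(F_1)\cap EP(F_2)\ne\emptyset$. Define $u_{n,m}\in D$ by*
$$F_m(u_{n,m},y)+\frac1{r_{n,m}}\langle y-u_{n,m},u_{n,m}-x_n\rangle\ge0,\quad\forall y\in D,$$
*and define $y_n$ and $x_{n+1}$ as in (1.1). Assume that the $r_{n,m}$ lie in a compact subset of $(0,\infty)$, and that (b), (c) and (1.3) hold. Then $x_n\to P_{\mathcal F}x_0$ strongly. The equivalence in Theorem 2.3 remains true within this class of processes.*

**Proof.** Let $N_D$ be the normal cone operator of $D$. Then $M_m=G_m+N_D$ is maximal monotone, has an affine graph, and has zero set $EP(F_m)$. Also, $u_{n,m}=(I+r_{n,m}M_m)^{-1}x_n$. Theorem 2.1 with $A_m=0$ gives the convergence.

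For the converse, take the counterexample of Theorem 2.3 with $\alpha=\frac34$. The operator $\frac12(I+J_m)=\frac14(3I+R_m)$ is firmly nonexpansive and invertible. It therefore equals $(I+G_m)^{-1}$ for a bounded linear monotone $G_m$. With $D=H$, $S=I$, $r_{n,m}=1$ and $\alpha_n=\beta_n=\frac12$, the present process generates the same sequence and has the same effective weights. □
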